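# The Limits of Efficient Outlier Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study outlier robust PCA (**OR-PCA**) in the Gaussian model of Cherapanamjeri, Jain and Netrapalli. An incoherent $d\times n$ matrix $L$ of rank $r$ has $k$ columns corrupted and is then observed in standard Gaussian noise. Their algorithm finds a subspace outside which $L$ has squared operator norm $O(n\log d)$. We determine, up to logarithmic factors, how far this error can be lowered for every output dimension $r+t-1$.

With unlimited computation the answer is $\sqrt{nd}+k/\sqrt t$. In polynomial time a further term $\sqrt{rk/t}\,n^{1/4}$ appears. We give an algorithm that attains the resulting rate for every incoherent $L$, and a matching lower bound in the low-degree polynomial model. In that model OR-PCA therefore has a polynomial statistical–computational gap once the rank is well above $\sqrt d$. The gap closes when about $r^2/d$ extra output dimensions are allowed.

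## 1 Introduction

For a low-rank matrix in Gaussian noise, PCA involves no conflict between accuracy and speed, since the SVD is already minimax optimal. It is natural to hope that this survives the corruption of a few data points. Cherapanamjeri, Jain and Netrapalli [CJN17] gave strong support to that hope. Without noise, their thresholding algorithm tolerates an order-optimal number of outliers in roughly the time of an SVD.

Their Gaussian setting is as follows. One observes $M=L+C+N\in\mathbb R^{d\times n}$. Here $L$ is $\mu$-incoherent of rank $r$, the matrix $C$ has at most $k=\alpha n$ nonzero columns with $\alpha\le 1/(1024\mu^2r)$, and $N$ is independent standard Gaussian noise. The error of a matrix $U$ with orthonormal columns is
$$\operatorname{err}(U)=\|(I-UU^\top)L\|^2 .$$
They obtain $\operatorname{err}(U)=O(n\log d)$ when $n\gtrsim\mu^2r^2d^2\log d$. They ask whether the error can be brought closer to that of ordinary PCA, and whether the quadratic sample size can be avoided.

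We find the limit of both improvements. To see what causes it, we allow $U$ to have $r+t-1$ columns, so that $t=1$ is the original problem. The answer involves two quantities:
$$\Psi_s=\sqrt{nd}+\frac{k}{\sqrt t},\qquad \Psi_c=\sqrt{\frac{rk}{t}}\;n^{1/4}.$$

*Technical Challenges*: Suppose that all nonzero singular values of $L$ are about $\sqrt\lambda$. Let the outliers form about $t$ groups, each imitating one more singular direction of the same strength. Second moments cannot separate the true directions from the false ones. A false direction has an excess fourth moment of order $\lambda^2t/k$, but it has to be found among the $r$ true directions. We show that low-degree methods cannot do this while the excess is below $r\sqrt n$, that is, while $\lambda\ll\Psi_c$.

To show that no instance is harder, we must handle an arbitrary incoherent $L$. Its condition number is unbounded and its own fourth moments are unknown. Moreover, deleting $k$ suspicious columns can bias the second moment matrix by about $k$, which exceeds the target $k/\sqrt t$.

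*Contributions*:

1. *Unlimited computation*: the minimax error is $\Psi_s$, up to logarithmic factors.
2. *Computational lower bound*: an algorithm with error much below $\Psi_c$ would solve a testing problem on which low-degree polynomials fail. These polynomials also fail to estimate the principal subspace directly.
3. *Matching algorithm*: error $\Psi_s+\Psi_c$, up to logarithmic factors, is attained in polynomial time for all $n\ge d$, at the outlier fraction of [CJN17].

| | Run time | Error, up to logarithms | Matching lower bound |
|---|---|---|---|
| TORP-G [CJN17], $t=1$, $n\gtrsim\mu^2r^2d^2\log d$ | polynomial | $n$ | none |
| Theorem 1 | exponential | $\Psi_s$ | all estimators |
| Theorems 2 and 3 | polynomial | $\Psi_s+\Psi_c$ | low-degree model |

All three theorems are unconditional. Extending Theorem 2 to *all* polynomial-time algorithms requires the low-degree prediction to be correct for one explicit testing problem, which we do not prove.

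**Paper Outline**: Sections 2 and 3 give the model and the results. Section 4 constructs the hard instances and Section 5 describes the algorithm. Section 6 derives the theorems from lemmas proved in the appendices, and Section 7 lists open questions.

### 1.1 Related Works

a) *Column-sparse corruptions.* The incoherent model is due to Xu, Caramanis and Sanghavi [XCS12]. Agarwal, Negahban and Wainwright [ANW12] give minimax bounds for estimating the matrices themselves in Frobenius norm, and attain them by convex programming. Extra output dimensions are used for robust low-rank approximation in [SCV18, BK18]. We know of no earlier computational lower bound in the regime $\alpha\mu^2r\ll1$, and of no tight tradeoff there between output dimension and operator norm error.

b) *Algorithmic robust statistics.* Robust covariance estimation in operator norm has a statistical query barrier at $d^2$ samples [DKS17]. The closest work to ours is by Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24]. They locate that barrier at $\alpha^2d^2$ samples by certifying that every $k$-column submatrix of $N$ has squared norm at most about $\sqrt{kn}+\sqrt{dk}\,n^{1/4}$. The last term is $\Psi_c$ with $d$ in place of $r/t$.

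Robust PCA avoids the covariance barrier for the top eigenvector [DKPP23], and for the total variance captured at any rank [JKL+24]. Our results show that a barrier returns for the operator norm residual, where it is governed by the rank. These works assume i.i.d. inliers, whereas our $L$ is arbitrary. They allow outliers that depend on the noise, whereas we follow [CJN17] and do not.

c) *Borrowed tools.* Our testing problem is a noisy planted sparse vector problem [MW21, Remark 1.9]. Theorem 2(b) is a calculation of the kind done by Mao and Wein [MW21] and by Dudeja and Hsu [DH22], included for completeness. Theorem 2(c) rests on the cumulant bound of Schramm and Wein [SW22]. Downweighting by quadratic and quartic scores comes from [DKK+16, DK23]. The fact that noise-independent outliers can hide only about $k\sqrt m$ energy in $m$ dimensions drives the mean estimator of [DIKP25]. Our statistical lower bound uses polynomial extrapolation in the spirit of [CDRV21].

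### 1.2 Notations

For a matrix $A$, we write $A_i$ for its $i$th column, $\|A\|$ for its operator norm, $\|A\|_F$ for its Frobenius norm and $P_A$ for the projector onto its column space. For symmetric $A$, $\lambda_j(A)$ is the $j$th largest eigenvalue. If $j$ exceeds the dimension, then $\lambda_j(A)=-\infty$ and "the top $j$ eigenvectors" means all of them. We put $\ell=\log(en/k)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $n$ is larger than an absolute constant.

## 2 Problem Formulation

We observe $M=L+C+N$, where $N$ has independent $\mathcal N(0,1)$ entries. A known noise variance $\sigma^2$ simply multiplies all errors by $\sigma^2$. An estimator knows the parameters and returns $U$ with at most $r+t-1$ orthonormal columns. Throughout, $r,t,k$ are positive integers, $\mu\ge1$, and
$$r+t\le d\le n,\qquad h:=\frac{\mu^2r}{n},\qquad kh=\alpha\mu^2r\le\frac1{1024}.$$

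**Assumption 1 (Valid instance).** $L$ has rank at most $r$, and its right singular vectors $V$ satisfy $\|e_i^\top V\|^2\le h$ for all $i$. The set $S$ of nonzero columns of $C$ has size at most $k$. The pair $(L,C)$ is independent of $N$.

The lower bounds need a little room in the parameters.

**Assumption 2 (Lower bounds only).** $\mu^2r\ge4r+12\log n$, and $d\ge K_0(r+t)$ for a large absolute constant $K_0$.

When $r\ge\log n$, the first condition holds with $\mu=4$.

## 3 Our Results

### 3.1 OR-PCA – Unlimited Computation

**Theorem 1 (Minimax Error).**

(a) There is an estimator that, on every valid instance, satisfies $\operatorname{err}(U)\lesssim\sqrt{nd}\log n+k\ell/\sqrt t$ with probability $1-O(1/n)$.

(b) Under Assumption 2, every estimator has a valid instance on which, with probability at least $1/2$,
$$\operatorname{err}(U)\gtrsim\sqrt{nd}+\frac{k}{\sqrt t\,\log^3n}.$$

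### 3.2 OR-PCA – Computational Lower Bound

For each $\lambda>0$, Section 4 defines a prior on $(L,C)$ and a testing problem between two laws $\mathbb P$ and $\mathbb Q$. With probability $1-o(1)$, the prior gives a valid instance in which every nonzero singular value of $L$ is at least $\sqrt{\lambda/2}$.

**Theorem 2 (Lower Bound).** Suppose that Assumption 2 holds, $r\ge2$ and $k\ge2t\sqrt n$.

(a) Suppose an algorithm achieves $\operatorname{err}(U)\le\lambda/200$ with probability at least $0.9$ on every valid instance. Then one call to it, with polynomial extra work, gives a test whose acceptance probabilities under $\mathbb P$ and $\mathbb Q$ differ by at least $0.3$.

Suppose further that $\epsilon:=23D^{3/2}\lambda/\Psi_c\le1/2$.

(b) Every polynomial $f$ of degree at most $D$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\epsilon^2\sqrt{\operatorname{Var}_{\mathbb Q}f}$.

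(c) Under the prior, every matrix $F(M)$ whose entries are polynomials of degree at most $D$ satisfies
$$\mathbb E\|F(M)-P_L\|_F^2\ge(1-6\epsilon^4)\,\mathbb E\|\mathbb EP_L-P_L\|_F^2 .$$

**Remarks**:

- If $r=1$ or $k<2t\sqrt n$, then $\Psi_c\lesssim\Psi_s$. So Theorem 1(b) covers the excluded cases.
- If $\lambda\le n^{-\gamma}\Psi_c$ for a fixed $\gamma>0$, then $\epsilon\to0$ even for $D=n^{\gamma/2}$. The low-degree prediction [KWB19] is that no polynomial-time test as in (a) then exists. Granting it, no polynomial-time algorithm achieves error $n^{-\gamma}(\Psi_s+\Psi_c)$ for any fixed $\gamma>0$.
- That prediction is a conjecture, and it is known to fail for a different subspace problem [JV26].

### 3.3 OR-PCA – Polynomial Time

**Theorem 3 (Matching Upper Bound).** There is a polynomial-time algorithm that, on every valid instance and with probability $1-O(1/n)$, returns $U$ with
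$$\operatorname{err}(U)\lesssim\frac{k\ell}{\sqrt t}+\big(\sqrt{nd}+\Psi_c\big)\log^{20}n .$$

**Remarks** (logarithms are ignored, and computational necessity is meant as in Theorem 2):

- The term $\Psi_c$ dominates exactly when $td\sqrt n/r\ll k\ll r\sqrt n$. This range is nonempty exactly when $r^2\gg td$.
- The ratio $\Psi_c/\Psi_s$ peaks at order $(r^2/(td))^{1/4}$, when $k=\sqrt{ndt}$. This value of $k$ is permitted once $n\gtrsim\mu^4r^2dt$.
- The gap occurs within the hypotheses of [CJN17]. Take $t=1$, $\mu=4$, $d\asymp r$, $n=r^5$ and $k=r^3$. Their bound is $r^5$, the polynomial-time error is $r^{13/4}$, and the minimax error is $r^3$.
- For $t=1$, the limiting error $\alpha n$ takes $d/\alpha^2$ samples with unlimited computation and $(d+r^2)/\alpha^2$ samples in polynomial time. So a quadratic requirement remains, but only in the rank.
- Since $\Psi_c^2=\frac{r}{t\sqrt d}\cdot k\sqrt{nd}$, about $r/\sqrt d$ extra dimensions let an efficient algorithm match the best $r$-dimensional estimator for every $k$.

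## 4 Outlier Robust PCA: Hard Instances

Fix $\lambda>0$ and put
$$\rho=\frac{k}{4nt},\qquad s^2=\frac\lambda n,\qquad b^2=\frac{s^2}{\rho},\qquad m=r+2t-1 .$$
A *sparse variable* equals $b$ or $-b$ with probability $\rho/2$ each, and equals $0$ otherwise. Its variance is $s^2$.

*The prior*: Identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^d$. Draw a uniformly random orthonormal frame $v_1,\dots,v_{2t}$ in $\mathbb R^m$, and let $\Pi=\sum_av_av_a^\top$. Set
$$L=s(I_m-\Pi)Z,\qquad C=\sum_{a=1}^{2t}v_ay_a^\top,$$
where $Z\in\mathbb R^{m\times n}$ is standard Gaussian and the entries of the $y_a\in\mathbb R^n$ are independent sparse variables. Every direction of $\mathbb R^m$ then has variance $1+s^2$, whether it belongs to $L$ or to $C$.

The $y_a$ have $k/2$ nonzero entries in total on average, so $|S|\le k$ with probability at least $1-e^{-k/6}$. Fact 1 in Appendix A gives the incoherence and the singular value bound. Here $L$ has rank $r-1$. If rank exactly $r$ is required, add an arbitrarily weak Gaussian component along $v_1$. This changes the law of $M$ arbitrarily little in total variation, so Theorem 2(a) is unaffected.

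*The testing problem*: We observe $n$ vectors in $\mathbb R^r$. Let $z_i,g_i$ be standard Gaussian vectors, $y_i$ sparse variables and $v$ a uniform unit vector, all independent. The two laws are
$$\mathbb Q:\ x_i=sz_i+g_i,\qquad\qquad \mathbb P:\ x_i=s(I-vv^\top)z_i+y_iv+g_i .$$

## 5 Outlier Robust PCA: A Matching Algorithm

We describe an algorithm that returns $r+2t-2$ columns. Running it with $\lceil t/2\rceil$ in place of $t$ gives at most $r+t-1$ columns and changes the bound by a constant factor.

First we split the noise. Draw three independent standard Gaussian $d\times n$ matrices, and combine them with $M$ using a $4\times4$ orthogonal matrix with entries $\pm1/2$ and positive first column. This gives four *copies* of $(L+C)/2$ with independent standard noise. We rename $L/2$ and $C/2$ as $L$ and $C$, which costs a factor $4$ in the error.

For data $x_1,\dots,x_n$, weights $w\in[0,1]^n$ and a symmetric matrix $B$, define
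$$\Sigma_w=\sum_iw_i(x_ix_i^\top-I),\qquad f_i(B)=x_i^\top Bx_i-\operatorname{tr}B,\qquad \Phi_w(B)=\sum_iw_if_i(B)^2-2n\|B\|_F^2 .$$
For a large absolute constant $K$, put $\Omega=K\log^{10}n$ and
$$\zeta=\frac{Kk\ell}{\sqrt t}+\Omega\Big(\sqrt{nd}+\sqrt{(r+t)k/t}\;n^{1/4}\Big).$$

**Algorithm 1: FILTER** (input: data, an index $q$, a mode)

Start with $w=\mathbf 1$. Repeat the following while $\lambda_q(\Sigma_w)>\zeta$, then return $w$.

1. Let $(\lambda_j,u_j)_{j\le q}$ be the top eigenpairs of $\Sigma_w$, and set $A=\zeta\sum_{j\le q}u_ju_j^\top/\lambda_j$.
2. In *length mode*, set $\tau_i=\max(f_i(A),0)$. In *quartic mode*, set $\tau_i=f_i(B)^2$, where $B$ maximizes $\Phi_w$ over $\{A^{1/2}YA^{1/2}:Y=Y^\top,\ \|Y\|_F\le1\}$.
3. Sort the indices of positive weight by decreasing $\tau_i$. Let $T$ be the shortest prefix with $\sum_{i\in T}w_i\ge k$.
4. For $i\in T$, multiply $w_i$ by $1-\tau_i/\max_{j\in T}\tau_j$.

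**Algorithm 2: Two-stage OR-PCA**

1. Run FILTER on copy 1 in length mode with $q=2r+t$. With the resulting weights, form $\Sigma_w$ from copy 2. Let $W$ hold its top $2r+2t-2$ eigenvectors.
2. Multiply copies 3 and 4 by $W^\top$.
3. Run FILTER on copy 3 in quartic mode with $q=r+t$. With the resulting weights, form $\Sigma_w$ from copy 4. Let $W'$ hold its top $r+2t-2$ eigenvectors.
4. Return $U=WW'$.

The first stage reduces the dimension to $O(r+t)$, which is why $\Psi_c$ contains $r$ and not $d$. The matrix $A$ removes the dependence on the condition number. Taking eigenvectors from a fresh copy removes the bias caused by filtering.

*Time Complexity*: Each round sets a weight to zero, so there are at most $n$ rounds. Maximizing $\Phi_w$ is an eigenvector problem of size $O((r+t)^2)$. As in [CJN17], we treat eigendecompositions as exact. If a step is undefined, which happens only on the failure event below, we return an arbitrary subspace.

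## 6 Proof Overview

### 6.1 Computational Lower Bound—Theorem 2

The following lemma is proved in Appendix B.1.

**Lemma 1.** If $\epsilon\le1/2$, then Theorem 2(b) holds. Moreover, every matrix-valued polynomial $F$ of degree at most $D$ in $(x_1,\dots,x_n)$ satisfies
$$\mathbb E_{\mathbb P}\langle F,vv^\top-I/r\rangle\le\epsilon^2\sqrt{3/r}\,\big(\mathbb E_{\mathbb P}\|F\|_F^2\big)^{1/2}.$$

*Proof of Theorem 2(a).* Take the $r\times n$ matrix of the testing problem. Append $2t-1$ rows of independent entries, each a sparse variable plus a standard Gaussian. Rotate by a Haar orthogonal matrix $O\in\mathbb R^{m\times m}$, then append $d-m$ rows of pure noise. Run the algorithm and let $P^\perp=I-UU^\top$. Let $\mathcal E$ be the image under $O$ of the first $r$ coordinates. Accept if some unit $z\in\mathcal E$ has $\|P^\perp z\|^2>0.01$.

Under $\mathbb Q$, the input is an OR-PCA instance in which $L$ is Gaussian with column space $\mathcal E$, and $C$ comes from the appended sparse rows. Under $\mathbb P$, the input follows the prior, with $v_1=Ov\in\mathcal E$. In both cases the instance is valid and the nonzero singular values of $L$ are at least $\sqrt{\lambda/2}$, with probability $1-o(1)$. Hence, with probability $0.9-o(1)$,
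$$\|P^\perp P_L\|^2\le0.01. \tag{1}$$
Under $\mathbb Q$, the test therefore accepts with probability at most $0.1+o(1)$.

Under $\mathbb P$, the vectors of $\mathbb R^m$ orthogonal to $U$ form a space of dimension at least $m-(r+t-1)=t$. On the event (1), each unit $z$ in this space has $\|\Pi z\|^2=1-\|P_Lz\|^2\ge0.99$. Thus
$$\sum_a\|P^\perp v_a\|^2=\operatorname{tr}(P^\perp\Pi)\ge0.99t,$$
and at least $0.97t$ of the $2t$ summands exceed $0.01$. Permuting the pairs $(v_a,y_a)$ changes neither their law nor $M$. So $\|P^\perp v_1\|^2>0.01$ with probability at least $0.485\cdot0.9-o(1)>0.43$, and in that case the test accepts. ∎

*Proof of Theorem 2(c).* Let $\mathcal V$ be the $r$-dimensional complement of $v_2,\dots,v_{2t}$ in $\mathbb R^m$. Condition on these vectors and on the components of $M$ orthogonal to $\mathcal V$. The components in $\mathcal V$ then have law $\mathbb P$, with $v=v_1$. Put
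$$X_a=v_av_a^\top-\tfrac1r(I_m-\Pi+v_av_a^\top).$$
Lemma 1 and Jensen's inequality give $\mathbb E\langle F,X_1\rangle\le\epsilon^2\sqrt{3/r}\,(\mathbb E\|F\|_F^2)^{1/2}$ for every $F(M)$ of degree at most $D$. The same holds for each $X_a$.

Let $Y=\mathbb EP_L-P_L=\Pi-\frac{2t}mI_m$. Then $\sum_aX_a=\frac mrY$ and $\|Y\|_F^2=2t(r-1)/m$. Hence $\mathbb E\langle F,Y\rangle\le\kappa\,(\mathbb E\|F\|_F^2)^{1/2}$, where
$$\kappa^2=12rt^2\epsilon^4/m^2\le6\epsilon^4\|Y\|_F^2 .$$
Expanding the square gives $\mathbb E\|F-Y\|_F^2\ge\|Y\|_F^2-\kappa^2$. Apply this with $\mathbb EP_L-F$ in place of $F$. ∎

### 6.2 Polynomial Time—Theorem 3

Condition on $(L,C)$. The lemmas below concern one copy, with columns $x_i=L_i+C_i+g_i$. They also apply to copies 3 and 4 conditionally on $W$, because the row space of $W^\top L$ lies in that of $L$. Write
$$\tilde x_i=L_i+g_i,\qquad \Lambda=LL^\top,$$
$$Q_w=\sum_iw_i(L_i+C_i)(L_i+C_i)^\top,\qquad \Sigma^{\rm in}_w=\sum_{i\notin S}w_i(x_ix_i^\top-I).$$

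Call $u\in[0,1]^n$ *light* if $\sum_iu_i\le2k$. Call $w$ *admissible* if $\sum_{i\notin S}(1-w_i)\le k$. For admissible $w$, the vector $u_i=1-w_i\mathbf 1_{i\notin S}$ is light. Incoherence gives $L_iL_i^\top\preceq h\Lambda$, so
$$\sum_iu_iL_iL_i^\top\preceq\Lambda/512\quad\text{for light }u. \tag{2}$$

Let $\delta=K_1(\sqrt{nd}\log n+k\ell/\sqrt t)$ for a large absolute constant $K_1$. We take $K\ge50K_1$, so that $\delta\le\zeta/50$. Call $E\succeq0$ *small* if $\|E\|\le\sqrt t\,\delta$ and its top $t$ eigenvalues sum to at most $t\delta$. Small matrices form a convex set containing $0$ and $\delta I$. A small $E$ satisfies $\lambda_t(E)\le\delta$, and
$$\operatorname{tr}(AE)\le q\delta\quad\text{whenever }0\preceq A\preceq I,\ \operatorname{rank}A\le q,\ q\ge t. \tag{3}$$

**Lemma 2.** With probability $1-O(1/n)$, the following hold.

(i) For every light $u$, there is a small $E$ with $\sum_iu_i(\tilde x_i\tilde x_i^\top-I)\preceq\Lambda/400+E$.

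(ii) For every admissible $w$, there is a small $E$ with
$$\Sigma^{\rm in}_w\preceq1.1\Lambda+E,\qquad 0.9\Lambda\preceq\Sigma_w+E,\qquad 0.9Q_w\preceq\Sigma_w+E .$$

(iii) For one $w$ chosen independently of the noise, $0.95Q_w-\frac\delta4I\preceq\Sigma_w\preceq1.05Q_w+\frac\delta4I$.

For the second stage, put
$$\bar\zeta=\sqrt t\,\zeta,\qquad\Gamma=\bar\zeta^2/k,\qquad H=(I+\Lambda/\bar\zeta)^{1/2},\qquad p_i(B)=\tilde x_i^\top B\tilde x_i-\operatorname{tr}B .$$

**Lemma 3.** Suppose the data have dimension at most $\min(d,2r+2t)$. With probability $1-O(1/n)$, for every symmetric $B$ with $\|HBH\|_F\le3$ and every light $u$,
$$\Big|\sum_ip_i(B)^2-2n\|B\|_F^2\Big|\le\frac\Gamma{20},\qquad\sum_iu_ip_i(B)^2\le\frac\Gamma{20}.$$

These lemmas are proved in Appendices B.2 and B.3. We work on their events from now on.

**Lemma 4.** Suppose that $\sum_{i\notin S}(1-w_i)\le\sum_{i\in S}(1-w_i)$ before a round of FILTER. Suppose also that $\sum_{i\in S}w_i\tau_i>2\sum_{i\notin S}u_i\tau_i$ for every light $u$. Then the first inequality also holds after the round.

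*Proof.* The total weight is at least $n-2k\ge k$, so $T$ exists, and its weight lies in $[k,k+1]$. Since $T$ carries the largest scores and $S$ has weight at most $k$, we have $\sum_Tw_i\tau_i\ge\sum_Sw_i\tau_i$. The restriction of $w$ to $T$ is light, so $T\setminus S$ contributes less than half of $\sum_Tw_i\tau_i$. Each $i\in T$ loses weight in proportion to $w_i\tau_i$. ∎

This invariant holds at the start and implies that $w$ is admissible.

**Lemma 5.** Let $w$ be admissible with $\lambda_q(\Sigma_w)\le\zeta'$, where $\zeta'\ge\delta$. Form $\Sigma'_w$ from a copy independent of $w$, and let $W$ hold its top $q+t-2$ eigenvectors. Then $\operatorname{err}(W)\le4\zeta'$.

*Proof.* Lemma 2(ii) and Weyl's inequality give $\lambda_{q+t-1}(Q_w)\le(\zeta'+\delta)/0.9$. Lemma 2(iii) then gives $\lambda_{q+t-1}(\Sigma'_w)\le2.6\zeta'$. By (2), $Q_w\succeq\frac{511}{512}\Lambda$, so also $\Sigma'_w\succeq0.94\Lambda-\frac{\zeta'}4I$. Every unit $z$ orthogonal to $W$ therefore has $0.94\,z^\top\Lambda z\le2.85\zeta'$. ∎

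*Proof of Theorem 3.* We check the score condition of Lemma 4 in both modes. In any round, $0\preceq A\preceq I$ and $A^{1/2}\Sigma_wA^{1/2}=\zeta P_A$. So Lemma 2(ii) gives
$$0.9\,A^{1/2}\Lambda A^{1/2}\preceq\zeta P_A+A^{1/2}EA^{1/2}. \tag{4}$$

**Step 1: length mode, $q=2r+t$.** The left side of (4) has rank at most $r$. Taking the trace over its range and using (3) gives $0.9\operatorname{tr}(A\Lambda)\le r\zeta+q\delta$. Hence $\operatorname{tr}(A\Lambda)\le0.58q\zeta$, and
$$\sum_{i\in S}w_i\tau_i\ge\operatorname{tr}\big(A(\Sigma_w-\Sigma_w^{\rm in})\big)\ge q\zeta-1.1\operatorname{tr}(A\Lambda)-q\delta\ge0.34q\zeta .$$
For light $u$, apply Lemma 2(i) to the restriction of $u$ to the inliers with $\tau_i>0$. This gives
$$\sum_{i\notin S}u_i\tau_i\le\operatorname{tr}(A\Lambda)/400+q\delta\le0.03q\zeta .$$

**Step 2: quartic mode, $q=r+t$.** By (4),
$$\|A^{1/2}H^2A^{1/2}\|\le1+\frac{\zeta+\sqrt t\,\delta}{0.9\bar\zeta}\le3 .$$
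So every candidate $B$ has $\|HBH\|_F\le3$. Since $f_i=p_i$ outside $S$, Lemma 3 gives
$$-0.1\Gamma\le\Phi_w(B)-\sum_{i\in S}w_if_i(B)^2\le0.05\Gamma. \tag{5}$$

The range of $A$ has dimension $r+t$, so it contains a $t$-dimensional subspace on which $L^\top A^{1/2}$ vanishes. Let $P_0$ be its projector. Then $B_0=t^{-1/2}A^{1/2}P_0A^{1/2}$ is a candidate with $\operatorname{tr}(B_0\Lambda)=0$. By Lemma 2(ii) and (3),
$$\sum_{i\in S}w_if_i(B_0)=\operatorname{tr}\big(B_0(\Sigma_w-\Sigma_w^{\rm in})\big)\ge\sqrt t\,(\zeta-\delta)\ge0.98\bar\zeta .$$
Cauchy–Schwarz gives $\sum_Sw_if_i(B_0)^2\ge0.96\Gamma$. Applying (5) to $B_0$ and then to the maximizer yields $\sum_Sw_i\tau_i\ge0.81\Gamma$. On the other hand, Lemma 3 gives $\sum_{i\notin S}u_i\tau_i\le0.05\Gamma$ for light $u$.

**Step 3: conclusion.** Both filters return admissible weights with $\lambda_q(\Sigma_w)\le\zeta$. The two terms of
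$$I-UU^\top=(I-WW^\top)+W(I-W'W'^\top)W^\top$$
have orthogonal ranges, so Lemma 5 gives $\operatorname{err}(U)\le8\zeta$. Finally,
$$\sqrt{(r+t)k/t}\,n^{1/4}\le\Psi_c+\sqrt k\,n^{1/4},\qquad\Omega\sqrt k\,n^{1/4}\le k/\sqrt t+\Omega^2\sqrt{nt}.$$
Since $t\le d$, the stated bound follows. ∎

### 6.3 Unlimited Computation—Theorem 1

For (a), search over all $w\in\{0,1\}^n$ with at most $k$ zeros for one that has $\lambda_{r+t}(\Sigma_w)\le\delta$ on copy 1. The indicator of the complement of $S$ qualifies, by Lemma 2(ii) and Weyl's inequality. Every such $w$ is admissible. Lemma 5 with copy 2 then gives $r+2t-2$ columns with error at most $4\delta$. Replace $t$ by $\lceil t/2\rceil$ as before.

Part (b) is proved in Appendix C.

## 7 Conclusions and Future Works

Incoherence makes noiseless OR-PCA about as easy as PCA. With noise, the weak principal directions give the outliers a place to hide, and in the low-degree model the cost of finding them is $\Psi_c$.

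Several questions remain. One is to base Theorem 2 on a standard assumption such as planted clique. Another is to attain Theorem 3 in nearly the time of one SVD, and to sharpen its logarithms. Finally, our noise splitting needs $C$ to be independent of $N$, and we do not know the tradeoff in $t$ without this independence.

## A Supplementary Results and Preliminaries

**Fact 1 (Gaussian matrices).** Let $Z$ be an $r'\times n$ standard Gaussian matrix with $r'\le r\le n/1024$. With probability $1-O(1/n)$, we have $ZZ^\top\succeq\frac n2I$ and $\|Z_i\|^2\le2r+6\log n$ for all $i$.

Under Assumption 2 this gives $Z_i^\top(ZZ^\top)^{-1}Z_i\le h$. So every matrix $BZ$ meets the incoherence condition.

**Fact 2 (Bernstein).** Consider a weighted sum of at most $J$ independent $\chi^2_1$ variables with weights in $[-1,1]$. With probability at least $1-2e^{-x}$, it is within $O(\sqrt{Jx}+x)$ of its mean.

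**Fact 3 (Hypercontractivity, [PG99, §3.2]).** Let $F$ be a polynomial of degree $j\le4$ in Gaussian variables, with values in a normed space. Then $(\mathbb E\|F\|^p)^{1/p}\lesssim p^{j/2}(\mathbb E\|F\|^2)^{1/2}$ for $p\ge2$.

**Fact 4 ([Tro16]).** Let $X_i$ be independent centered random matrices with sides at most $n^2$. Let $\nu=\max(\|\sum\mathbb EX_iX_i^\top\|,\|\sum\mathbb EX_i^\top X_i\|)$. Then
$$\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|^2\Big)^{1/2}\lesssim\sqrt{\nu\log n}+\log n\,\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.$$

**Fact 5 ([SW22, Theorem 2.2]).** Suppose we observe $\Theta+N$, where the standard Gaussian $N$ is independent of $\Theta$ and of a scalar target $x$. Define coefficients $K_\gamma$, indexed by multi-indices, through the formal identity
$$\sum_\gamma K_\gamma T^\gamma=\mathbb E\big[xe^{\langle T,\Theta\rangle}\big]\big/\,\mathbb Ee^{\langle T,\Theta\rangle}.$$
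Then every polynomial $f$ of degree at most $D$ in the observation satisfies $(\mathbb Efx)^2\le\mathbb Ef^2\cdot\sum_{|\gamma|\le D}\gamma!\,K_\gamma^2$.

The identity is the recursion of [SW22] for $\kappa_\gamma=\gamma!K_\gamma$. They take $x$ to be a function of $\Theta$, and the general case follows by replacing $x$ with $\mathbb E[x\mid\Theta]$.

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

For a homogeneous polynomial $f=\sum_{|\gamma|=j}f_\gamma T^\gamma$, let $[f]^2=\sum_\gamma f_\gamma^2\,\gamma!/j!$. For matrix coefficients, use $\|f_\gamma\|_F^2$. Then $[f]$ is the Frobenius norm of the symmetric tensor of $f$. Symmetrization is an orthogonal projection, so $[fg]\le[f][g]$ for scalar $g$.

Let $\Theta$ be the signal under $\mathbb P$, with columns $s(I-vv^\top)z_i+y_iv$. For $T\in\mathbb R^{r\times n}$,
$$\mathbb E\big[e^{\langle T,\Theta\rangle}\mid v\big]=e^{s^2\|T\|_F^2/2}\prod_{i=1}^n\phi(\langle T_i,v\rangle),\qquad\phi(u)=e^{-\rho b^2u^2/2}\big(1-\rho+\rho\cosh bu\big). \tag{6}$$
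The function $\phi$ is even and has no quadratic term, so $\phi(u)=1+\sum_{j\ge4}\phi_ju^j$. Also
$$\sum_{j\ge4}|\phi_j|b^{-j}\le e^{\rho/2}\big(1+\rho(\cosh1-1)\big)-1\le2\rho .$$

Let $c_j(u_1,\dots,u_n)$ be the degree-$j$ part of $\prod_i\phi(u_i)$. It vanishes for odd $j$ and for $j=2$. Each of its monomials involves some number $a\le j/4$ of variables, and has coefficient at most $(2\rho)^ab^j$ in absolute value. There are at most $2^j$ compositions of $j$, and at most $n^a$ ways to place a composition with $a$ parts. Since $k\ge2t\sqrt n$, we have $4n\rho^2\ge1$, and therefore
$$[c_j]^2\le2^jb^{2j}(4n\rho^2)^{j/4}.$$

Put
$$G_j(T)=\mathbb E_v\,c_j(T^\top v),\qquad R_j(T)=\mathbb E_v\big[(vv^\top-I/r)\,c_j(T^\top v)\big].$$
The tensor of $c_j(T^\top v)$ is the product of $v^{\otimes j}$ with the tensor of $c_j$. So, with $v'$ an independent copy of $v$,
$$[G_j]^2=[c_j]^2\,\mathbb E\langle v,v'\rangle^j,\qquad[R_j]^2=[c_j]^2\,\mathbb E\big[(\langle v,v'\rangle^2-1/r)\langle v,v'\rangle^j\big].$$
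For even $j$, we have $\mathbb E\langle v,v'\rangle^j\le(j-1)!!\,r^{-j/2}$. Hence, for $j\le D$,
$$[G_j]\le\eta^j,\qquad[R_j]\le\sqrt{\tfrac{j+1}r}\,\eta^j,\qquad\text{where }\eta^2=2b^2(4n\rho^2)^{1/4}\sqrt{D/r}.$$
Substituting $b^2=4\lambda t/k$ and $\rho=k/(4nt)$ gives $4D\eta^2=16\sqrt2\,D^{3/2}\lambda/\Psi_c\le\epsilon$.

*Testing.* Let $h_\gamma$ be the orthonormal Hermite polynomials of $\mathbb Q$, and let $X=\Theta+N$ be the data. Their generating function is
$$e^{\langle T,X\rangle-(1+s^2)\|T\|_F^2/2}=\sum_\gamma(1+s^2)^{|\gamma|/2}\,h_\gamma(X)\,T^\gamma/\sqrt{\gamma!}\,.$$
By (6), its expectation under $\mathbb P$ is $G=\sum_jG_j$. Thus
$$\sum_{1\le|\gamma|\le D}(\mathbb E_{\mathbb P}h_\gamma)^2\le\sum_{4\le j\le D}j!\,[G_j]^2\le\sum_{j\ge4}(\epsilon/4)^j\le\epsilon^4 .$$
Cauchy–Schwarz gives Theorem 2(b).

*Estimation.* Apply Fact 5 to each entry of $vv^\top-I/r$. The Gaussian factor in (6) cancels in the ratio, which leaves
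$$\Big(\sum_jR_j\Big)\sum_{a\ge0}(1-G)^a .$$
Since $R_0=0$, the degree-$j$ part $K_j$ of this series vanishes for $j<4$. For larger $j$ it is a sum of at most $2^{j-1}$ products $\pm R_{j_0}G_{j_1}\cdots G_{j_a}$. So $[K_j]\le2^{j-1}\sqrt{(j+1)/r}\,\eta^j$, and
$$\sum_{j\le D}j!\,[K_j]^2\le\frac1{4r}\sum_{j\ge4}(j+1)\epsilon^j\le\frac{3\epsilon^4}r .$$
Cauchy–Schwarz over the entries completes the proof. ∎

### B.2 Proof of Lemma 2

Let $\Theta=L+C$, let $\Delta=\operatorname{diag}(w)$, and let $V_w$ be an orthonormal basis of the row space of $\Theta\Delta^{1/2}$. Put $R_w=N\Delta^{1/2}V_w$ and $G_w=\sum_iw_i(g_ig_i^\top-I)$. Then
$$\Sigma_w-Q_w=(\Theta\Delta^{1/2}V_w)R_w^\top+R_w(\Theta\Delta^{1/2}V_w)^\top+G_w,$$
and so
$$\pm(\Sigma_w-Q_w)\preceq Q_w/20+20R_wR_w^\top+|G_w| . \tag{7}$$

Let $\mathcal S_j$ be the set of symmetric matrices of rank at most $j$ and norm at most $1$. For symmetric $G$, the sum of the top $j$ singular values equals $\sup_{B\in\mathcal S_j}\operatorname{tr}(BG)$. The set $\mathcal S_j$ has a $\frac14$-net in operator norm of size $e^{O(dj)}$. The approximation error splits into two elements of $\frac14\mathcal S_j$, so the supremum is at most twice the maximum over the net.

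For fixed $w$ and $B\in\mathcal S_j$, Fact 2 applies to the centered sum $\operatorname{tr}(BG_w)$ with $J=j\,|\operatorname{supp}w|$. It applies to $\operatorname{tr}(BR_wR_w^\top)$ with $J=dj$, and the mean of this sum is at most $dj$.

For one fixed $w$, take $j=1$ and $x\asymp d+\log n$. The last two terms of (7) then have norm $O(\sqrt{nd}\log n)$, which proves (iii).

Next, there are at most $e^{2k\ell}$ light vectors $u\in\{0,1\}^n$, and $k\ell\ge\log n$. Take $j\in\{1,t\}$ and $x\asymp dj+k\ell$. By a union bound, for all these $u$ the top $j$ eigenvalues of $20R_uR_u^\top+|G_u|$ sum to $O(j\sqrt{nd}+\sqrt j\,k\ell)$. For large $K_1$, this gives
$$\pm(\Sigma_u-Q_u)\preceq Q_u/20+E_u/4\quad\text{with }E_u\text{ small}. \tag{8}$$
By convexity, (8) extends to every light $u$. Both (iii) and (8) also hold for the clean columns $\tilde x_i$, by taking $C=0$. Together with (2), this proves (i).

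For (ii), let $u_i=1-w_i\mathbf 1_{i\notin S}$. Then
$$\Sigma_w^{\rm in}=\sum_i(\tilde x_i\tilde x_i^\top-I)-\sum_iu_i(\tilde x_i\tilde x_i^\top-I).$$
Apply (iii) to the first sum, and (8) and (2) to the second. This gives
$$0.94\Lambda-\tfrac14(\delta I+E_u)\preceq\Sigma_w^{\rm in}\preceq1.05\Lambda+\tfrac14(\delta I+E_u).$$
Let $u'$ be the restriction of $w$ to $S$. By (8), $\Sigma_w-\Sigma_w^{\rm in}\succeq0.95Q_{u'}-E_{u'}/4$. Hence
$$\Sigma_w+E\succeq0.94(\Lambda+Q_{u'}),\qquad\text{where }E=\tfrac14(\delta I+E_u+E_{u'})\text{ is small}.$$
Since $Q_w\preceq\Lambda+Q_{u'}$, all three claims follow. ∎

### B.3 Proof of Lemma 3

In this proof $m$ denotes the dimension of the data, and hidden constants do not depend on $K$. The definition of $\zeta$, together with $n/k\ge1024r$ and $m\le\min(d,2r+2t)$, gives
$$\bar\zeta\ge Kk\ell,\qquad\bar\zeta\ge\Omega\sqrt{nm}\ge\Omega m,\qquad\Gamma\gtrsim\Omega^2(m\sqrt n+m^2). \tag{9}$$
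In particular, $\bar\zeta\le\Gamma/K$.

Put $Y=HBH$, $a_i=H^{-1}L_i$, $\tilde g_i=H^{-1}g_i$ and $\beta=\bar\zeta h$. Then
$$\sum_ia_ia_i^\top\preceq\bar\zeta I,\qquad\|a_i\|^2\le\beta,\qquad\|B\|_F\le\|Y\|_F\le3,\qquad\bar\zeta\beta\le\Gamma/1024 .$$
Regard symmetric matrices as vectors under the Frobenius inner product. Then $p_i(B)=\langle Y,\psi_i+\xi_i\rangle$, where
$$\psi_i=a_ia_i^\top,\qquad\xi_i=a_i\tilde g_i^\top+\tilde g_ia_i^\top+\tilde g_i\tilde g_i^\top-H^{-2}.$$

**Step 1: the mean.** We have $\mathbb E\xi_i=0$ and
$$\sum_i\langle Y,\psi_i\rangle^2\le\beta\sum_i\|Ya_i\|^2\le\bar\zeta\beta\|Y\|_F^2,\qquad\sum_i\mathbb E\langle Y,\xi_i\rangle^2=2n\|B\|_F^2+4\sum_i\|BL_i\|^2 . \tag{10}$$
Also $\sum_i\|BL_i\|^2\le\bar\zeta\|Y\|_F^2$. Therefore
$$0\le\mathbb E\sum_ip_i(B)^2-2n\|B\|_F^2\le9\Big(\frac1{1024}+\frac4K\Big)\Gamma .$$

**Step 2: the fluctuation.** The deviation of $\sum_ip_i(B)^2$ from its mean is $\langle Y,\mathcal FY\rangle$, where
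$$\mathcal F=\sum_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)+\sum_i(\psi_i\xi_i^\top+\xi_i\psi_i^\top).$$
Let $R^2=m^2+\beta m$, so that $\mathbb E\|\xi_i\|^2\lesssim R^2$. Fact 3 gives
$$\big(\mathbb E\max_i\|\xi_i\|^4\big)^{1/4}\lesssim R\log n,\qquad\mathbb E\big[\|\xi_i\|^2\langle Y,\xi_i\rangle^2\big]\lesssim R^2\,\mathbb E\langle Y,\xi_i\rangle^2 .$$
By (10), the parameter $\nu$ of Fact 4 is $O(R^2(n+\bar\zeta))$ for the first sum. For $\sum_i\psi_i\xi_i^\top$, it is $O(\beta^2(n+\bar\zeta)+R^2\bar\zeta\beta)$. Apply Fact 4, using $\|\psi_i\|\le\beta\le\sqrt{\bar\zeta\beta}$. Then apply Fact 3 with $p=\log n$ and Markov's inequality. With probability $1-O(1/n)$,
$$\|\mathcal F\|\lesssim\log^5n\,\Big[(R+\beta)\sqrt{n+\bar\zeta}+R^2+R\sqrt{\bar\zeta\beta}\Big].$$

We bound the bracket using (9) and $\max(\beta,\sqrt\beta)\le\bar\zeta/k$.

- $R^2\lesssim\Gamma/\Omega$, and hence $R\sqrt{\bar\zeta}+R\sqrt{\bar\zeta\beta}\lesssim\Gamma/\sqrt\Omega$.
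- $R\sqrt n\le m\sqrt n+\sqrt\beta\sqrt{mn}\lesssim\Gamma/\Omega$.
- $\beta\sqrt{n+\bar\zeta}\lesssim(\bar\zeta/k)\,\bar\zeta/\sqrt\Omega=\Gamma/\sqrt\Omega$.

So $\|\mathcal F\|\lesssim\Gamma/\sqrt K$. With Step 1, this proves the first claim for large $K$.

**Step 3: light weights.** By convexity, it suffices to sum over a set $T$ with $|T|\le2k$. Write
$$p_i(B)=\langle Y,\psi_i\rangle+2\langle a_i,Y\tilde g_i\rangle+\pi_i,\qquad\pi_i=g_i^\top Bg_i-\operatorname{tr}B .$$
By (10), the squares of the first terms sum to at most $9\Gamma/1024$.

Let $N_T$ be the submatrix of $N$ with columns in $T$. The squares of the second terms sum to at most $36\beta\|N_T\|^2$. A union bound gives $\|N_T\|^2\lesssim m+k\ell\lesssim\bar\zeta/K$ for all $T$, so this contribution is $O(\Gamma/K)$.

For the third terms, Step 2 applied with $L=0$ gives, uniformly over $\|B\|_F\le3$,
$$\sum_i\pi_i^2\le2n\|B\|_F^2+O(\Gamma/\sqrt K).$$
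Each $\pi_i$ has subexponential norm $O(1)$. So there is a level $\theta\asymp\ell$ with $\mathbb E\min(\pi_i^2,\theta^2)\ge2\|B\|_F^2-k/n$.

The map $x\mapsto\min(x^2,\theta^2)$ is $2\theta$-Lipschitz. For independent random signs $\varepsilon_i$, we have $\mathbb E\|\sum_i\varepsilon_i(g_ig_i^\top-I)\|_F\lesssim m\sqrt n$. Symmetrization, contraction and the bounded differences inequality then show that, with probability $1-O(1/n)$ and uniformly in $B$, the sum $\sum_i\min(\pi_i^2,\theta^2)$ is within
$$O\big(\theta m\sqrt n+\theta^2\sqrt{n\log n}\big)=O(\Gamma/K)$$
of its mean. Since $k\ell^2\le\Gamma/K^2$,
$$\sum_{i\in T}\pi_i^2\le2k\theta^2+\sum_i\big(\pi_i^2-\min(\pi_i^2,\theta^2)\big)\lesssim\Gamma/\sqrt K .$$
Altogether, $\sum_{i\in T}p_i(B)^2\le3\big(9/1024+O(K^{-1/2})\big)\Gamma\le\Gamma/20$. ∎

## C Unlimited Computation: Proof of Theorem 1(b)

We prove the two terms separately, using the same form of $L$. Let $v$ be a uniform unit vector supported on the block of coordinates $r,\dots,r+p-1$. Let $Z$ be $r\times n$ standard Gaussian, and set
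$$L=s\,[\sqrt r\,e_1,\dots,\sqrt r\,e_{r-1},\,v]\,Z .$$
On the event of Fact 1, $L$ is incoherent. On the same event, $\operatorname{err}(U)\le ns^2/4$ forces $\|U^\top v\|^2\ge1/2$, and $\|U^\top e_a\|^2\ge1-1/(2r)$ for all $a<r$. Since $\operatorname{tr}UU^\top\le r+t-1$, it therefore forces
$$\|U^\top v\|^2\ge\tfrac12\quad\text{and}\quad\text{the trace of }UU^\top\text{ on the block is at most }t+\tfrac12. \tag{11}$$
It suffices to make (11) have probability at most $1/4+o(1)$ under a prior that is valid with probability $1-o(1)$.

**The term $\sqrt{nd}$.** This is the usual argument for PCA. Take $C=0$, $p=d-r+1$ and $s^4=cp/n$ for a small constant $c$. The mutual information between $v$ and $M$ is at most
$$\tfrac n2\big(s^2-\log(1+s^2)\big)\le cp/4 .$$
For fixed $U$, Assumption 2 and concentration on the sphere give $\Pr(\|U^\top v\|^2\ge1/2)\le e^{-c'p}$ for an absolute $c'>0$. Fano's inequality bounds the probability of (11) by $(cp/4+\log2)/(c'p)\le1/4$. Here $ns^2\gtrsim\sqrt{nd}$.

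**The term $k/(\sqrt t\log^3n)$.** We may assume $k\ge\sqrt n$, since otherwise the first term is larger. We choose outliers that make the law of $M$ almost independent of $v$. Put
$$p=20t,\qquad J=\lceil3\log n\rceil,\qquad a_1=\frac1{2\sqrt p},\qquad a_0=\frac{a_1}{4J^2},\qquad s^2=\frac{c\,\alpha a_0}{\log n}.$$
Then $ns^2\gtrsim k/(\sqrt t\log^3n)$.

Let $f$ be a polynomial of degree at most $J$. The Markov brothers' inequality gives $\max_{[0,a_1]}|f'|\le(2J^2/a_1)\max_{[0,a_1]}|f|$, and hence $|f(0)|\le2\max_{[a_0,a_1]}|f|$. By the Hahn–Banach theorem, there is a signed measure $\omega$ on $[a_0,a_1]$ with $\|\omega\|_1\le2$ and $\int f\,d\omega=f(0)$ for all such $f$.

Write $\gamma_a=\mathcal N(0,aI_p)$. The densities of $\gamma_{1+a}$ and $\gamma_{1+a'}$ relative to $\gamma_1$ have inner product $(1-aa')^{-p/2}$ in $L^2(\gamma_1)$. The coefficient of $(aa')^j$ in this function lies in $[0,(p/2)^j]$. Therefore
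$$\Big\|\gamma_1-\int\gamma_{1+a}\,d\omega(a)\Big\|_1^2\le\sum_{j>J}(p/2)^j(2a_1^j)^2\le8^{-J}\le n^{-6}.$$
Let $\mathcal G_v=\mathcal N(0,s^2vv^\top)$, let $\delta_0$ be the point mass at zero, and put $\eta_v=(\mathcal G_v-\delta_0)*\int\gamma_a\,d\omega(a)$. The last bound gives
$$\|(\mathcal G_v-\delta_0-\eta_v)*\gamma_1\|_1\le2n^{-3}. \tag{12}$$

At a point $x$ with $z=\langle v,x\rangle$, the density of $\mathcal G_v*\gamma_a$ relative to $\gamma_a$ lies between $1-s^2/(2a)$ and $\exp(s^2z^2/(2a^2))$. For small $c$, it is within $\alpha/4$ of $1$ whenever $a\ge a_0$ and $z^2\le12a\log n$. The remaining region has mass $O(n^{-3})$ under both measures.

Let $\nu=\int\gamma_a\,d|\omega|(a)/\|\omega\|_1$, a probability measure that does not depend on $v$. By the previous paragraph, the signed measure $\frac\alpha2\nu-\eta_v$ has a negative part of mass $O(n^{-3})$. Its positive part $\mathcal R_v$ has mass $\alpha'=\alpha/2+O(n^{-3})$.

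Corrupt each column independently with probability $\alpha'/(1+\alpha')\le\alpha/2$. In a corrupted column, choose $C_i$ on the block so that the block of $L_i+C_i$ is a fresh draw from $\mathcal R_v/\alpha'$. Then $|S|\le k$ with probability $1-o(1)$.

The block of each column of $M$ has law $(\mathcal G_v+\mathcal R_v)*\gamma_1/(1+\alpha')$. By (12), this is within $O(n^{-3})$ in total variation of
$$\big(\delta_0+\tfrac\alpha2\nu\big)*\gamma_1\big/\big(1+\tfrac\alpha2\big),$$
which does not depend on $v$. The other coordinates are independent of the block and of $v$. So $(v,M)$ is within $O(n^{-2})$ in total variation of an independent pair. For an independent pair, Markov's inequality bounds the probability of (11) by $2(t+\frac12)/p\le0.15$. ∎
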